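# Bounds on trade-offs and size-independent stability in vector matroid problems with bounded integer coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a linear 0-1 problem with $n$ variables, $k$ criteria and integer coefficients of absolute value at most $M$. We ask how large a stability radius can be reached by bounds on trade-offs that leave the Pareto set unchanged. For matroids, and more generally for projections of even Δ-matroids, we reach a radius of at least $k^{-k}(2M)^{-O(k)}$, whatever $n$ is. For fixed $M$ the resulting rate $k^{-(1+o(1))k}$ is the best possible. For unconstrained problems with fixed $k$ the worst-case order is $M^{2-2k}$. For arbitrary Δ-matroids it is $n^{-2}$, already when $k=3$ and $M=1$.

**Keywords:** multiple objective optimization, bounds on trade-offs, stability radius, regularization, matroid, Δ-matroid

## 1 Introduction

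A vector optimization problem is unstable if arbitrarily small errors in its data can make new solutions efficient. The usual remedy is regularization, which replaces the problem by a stable one with the same solutions (see Emelichev and Yanushkevich [8] and Emelichev et al. [7]). Podkopaev [14] connected regularization with the preferences of a decision maker. He multiplied the criterion vector by a matrix built from upper bounds on trade-offs and found the stability radius of the transformed problem. He also observed that sufficiently loose finite bounds preserve the Pareto set and make the radius positive.

A positive radius helps only if it exceeds the error in the data. For bounded integer coefficients and a fixed number of criteria, a direct estimate guarantees only the order $n^{-2}$, where $n$ is the number of variables. This raises a question which does not seem to have been studied: *must the stability gained by bounding trade-offs vanish as the problem grows?*

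The closest earlier result comes from parameterized complexity. Eisenbrand, Rohwedder and Węgrzycki [5] considered a matroid with a $k$-row integer weight matrix $C$ whose elements are bounded by $M$. They proved that for any bases $x,y$, some base of weight $Cx$ lies within distance $(2kM)^{12k}\|C(y-x)\|_1$ of $y$. Proximity for labels in a finite abelian group was recently settled by Liu, Oki and Xu [13].

In this paper we show that the answer depends on the exchange properties of the feasible set. We first lower the factor of [5] to $k^{k/2}(2M)^{O(k)}$ and extend it to projections of even Δ-matroids (Theorem 1). For these sets we deduce a radius independent of $n$ (Theorem 2). Its rate in $k$, for fixed $M$, cannot be improved by any choice of the bounds on trade-offs. For unconstrained problems with fixed $k$ we also find the exact order in $M$ (Theorem 3). For Δ-matroids that need not be even, the direct estimate $n^{-2}$ is attained (Theorem 4).

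## 2 The problem statement

Consider the problem

$$Cx\to\max_{x\in X},\qquad X\subseteq\{0,1\}^n,\quad C\in\mathbf Z^{k\times n},\quad \|C\|_\infty\le M, \tag{1}$$

where $k\ge2$ and $M\ge1$ are integers and $\|\cdot\|_\infty$ is the largest absolute value of an element. We identify 0-1 vectors with sets. We write $C_i$ for the $i$-th row of $C$, $e_i$ for a unit vector, and $v^+,v^-\ge0$ for the positive and negative parts of $v$. Put $N_k=\{1,\dots,k\}$.

A solution $y$ *dominates* $x$ if $Cy\ge Cx$ and $Cy\ne Cx$. The undominated solutions are called *efficient* and form the Pareto set $P(C)$.

Following [14], let $\Theta$ be the set of nonnegative $k\times k$ matrices $\mathrm B=[\beta_{ij}]$ with unit diagonal. Here $1/\beta_{ij}$ represents a bound on the trade-off between criteria $i$ and $j$. Put $P_{\mathrm B}(C)=P(\mathrm BC)$. The *stability radius* $\rho_{\mathrm B}(C)$ is the supremum of those $\varepsilon\ge0$ for which $P_{\mathrm B}(C+D)\subseteq P_{\mathrm B}(C)$ holds for all real $D$ with $\|D\|_\infty<\varepsilon$. It is infinite if $P_{\mathrm B}(C)=X$. Otherwise Theorem 1 of [14] states that

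$$\rho_{\mathrm B}(C)=\min_{x\in X\setminus P_{\mathrm B}(C)}\ \max_{y}\ \frac{\psi_{\mathrm B}(C(y-x))}{\|y-x\|_1},\qquad \psi_{\mathrm B}(v)=\min_{i\in N_k}\frac{\mathrm B_iv}{\|\mathrm B_i\|_1}, \tag{2}$$

where $y$ runs over the solutions dominating $x$ with respect to $\mathrm BC$. The function $\psi_{\mathrm B}$ is positively homogeneous and 1-Lipschitz in $\|\cdot\|_\infty$. By the definition of $P_{\mathrm B}(C)$,

$$\psi_{\mathrm B}(C(y-x))\le0\quad\text{for all }x\in P_{\mathrm B}(C),\ y\in X. \tag{3}$$

**Definition 1** *A matrix $\mathrm B\in\Theta$ is called admissible if $P_{\mathrm B}(C)=P(C)$. The supremum $\rho^*(C)$ of $\rho_{\mathrm B}(C)$ over admissible matrices is called the regularized radius of problem (1).*

**Definition 2** *A set $X$ is a Δ-matroid if for any $x,y\in X$ and $i\in x\triangle y$ there is $j\in x\triangle y$, possibly equal to $i$, with $x\triangle\{i,j\}\in X$. It is an even Δ-matroid if $j$ can always be chosen so that*

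$$j\ne i,\qquad x\triangle\{i,j\}\in X,\qquad y\triangle\{i,j\}\in X. \tag{4}$$

*A projection of an even Δ-matroid is obtained from it by deleting some coordinates (possibly none).*

Δ-matroids go back to Bouchet [2]. By Wenzel [15], condition (4) holds exactly for those whose members all have the same parity.

The bases of a matroid form an even Δ-matroid, and so do the vertex sets of the matchings of a graph. The projections also include the independent sets of a matroid and the cube $\{0,1\}^n$, which is a projection of the family of all sets of even size. Direct products preserve (4), so the class of projections is closed under taking a product with a cube.

## 3 The distance between solutions

In the next two lemmas $\mathcal F$ is an even Δ-matroid on a finite set $S$, with $\emptyset,S\in\mathcal F$. We call its members feasible. The set $S$ is partitioned into color classes $S_g$, $g\in\Gamma$.

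A *type* is a set $\tau$ of one or two colors. Its *capacity* $\kappa(\tau)$ is the largest $c$ such that some feasible set has at least $c$ elements of each color in $\tau$ and no elements of other colors.

The idea of exchanging many elements of the same colors is taken from [5]. The first lemma is an analogue of the decomposition along exchange capacities in base polyhedra (see Fujishige [9]).

**Lemma 1** *There are real numbers $\omega_\tau\in[0,\kappa(\tau)]$ such that $\sum_{\tau\ni g}\omega_\tau=|S_g|$ for all $g\in\Gamma$.*

**Proof.** Applying (4) to a feasible set and $\emptyset$, we can remove any of its elements together with one other element. Hence any weight function $s:S\to\{0,\pm1\}$ attains its maximum over $\mathcal F$ at a set with no elements of weight $-1$.

Fix a color $g$. For $Y\subseteq S\setminus S_g$ let $s_Y$ equal $1$ on $S_g$, $0$ on $Y$ and $-1$ elsewhere. Put

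$$r(Y)=\max_{F\in\mathcal F}s_Y(F)=\max\{|F\cap S_g|:\ F\in\mathcal F,\ F\subseteq S_g\cup Y\}.$$

The function $r$ is submodular. This is a case of bisubmodularity (see [3]), and we include the argument. Choose a maximizer $F$ of $s_{Y\cap Y'}$ and a maximizer $F'$ of $s_{Y\cup Y'}$ as close to each other as possible. If $F\ne F'$, then (4) gives a step $d=\pm e_i\pm e_j$ from $F$ towards $F'$ with $F+d$ and $F'-d$ feasible. By the choice of the pair, $s_{Y\cap Y'}d<0<s_{Y\cup Y'}d$.

The product $s_{Y\cap Y'}d$ is a sum of two terms from $\{0,\pm1\}$, so both terms are nonpositive. But $s_{Y\cup Y'}$ arises from $s_{Y\cap Y'}$ by replacing some coordinates with zeros. Hence $s_{Y\cup Y'}d\le0$, a contradiction. Thus $F=F'$ and

$$r(Y\cap Y')+r(Y\cup Y')=s_Y(F)+s_{Y'}(F)\le r(Y)+r(Y').$$

We have $r(\emptyset)=\kappa(\{g\})$. If $h\ne g$ and $F\subseteq S_g\cup S_h$ attains $r(S_h)$, then $|F\cap S_g|-|F\cap S_h|=s_\emptyset(F)\le r(\emptyset)$. Therefore $r(S_h)-r(\emptyset)\le\kappa(\{g,h\})$. By submodularity, every feasible $F$ whose colors lie in a set $\Gamma'\ni g$ satisfies

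$$|F\cap S_g|\le\sum_{h\in\Gamma'}\kappa(\{g,h\}). \tag{5}$$

By the separation theorem, the lemma follows once we show that

$$\sum_g\sigma_g|S_g|\le\sum_\tau\kappa(\tau)\,\sigma(\tau)^+\quad\text{for all }\sigma\in\mathbf R^\Gamma, \tag{6}$$

where $\sigma(\tau)=\sum_{g\in\tau}\sigma_g$.

First let $\sigma\in\{0,\pm1\}^\Gamma$. Take a feasible $F$ of maximum $\sigma$-weight with no elements of negative weight. Since $S$ is feasible, (5) bounds the left side of (6) by

$$\sum_{g:\,\sigma_g=1}|F\cap S_g|\le\sum_{g:\,\sigma_g=1}\ \sum_{h:\,\sigma_h\ge0}\kappa(\{g,h\}),$$

which equals the right side.

An arbitrary $\sigma$ equals $\int_0^\infty\sigma^\theta d\theta$, where $\sigma^\theta_g=\operatorname{sgn}\sigma_g$ if $|\sigma_g|>\theta$ and $\sigma^\theta_g=0$ otherwise. A type has at most two colors, so $\sigma^\theta(\tau)$ does not take both signs as $\theta$ varies. Hence $\sigma(\tau)^+=\int_0^\infty\sigma^\theta(\tau)^+d\theta$, and (6) follows by integration. □

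The second lemma joins exchanges of different types. It requires even multiplicities, as does the convexity theorem of Lassota and Ligthart [12] for strongly base orderable systems.

**Lemma 2** *Let $c_\tau$ be even nonnegative integers, at most $p$ of them nonzero, with $\kappa(\tau)\ge2pc_\tau$ for all $\tau$. Then some feasible set has exactly $\sum_{\tau\ni g}c_\tau$ elements of each color $g$.*

**Proof.** Starting from $\emptyset$, we add the types in nondecreasing order of $c_\tau>0$. Let $F$ be the feasible set built so far, let $\tau$ be the next type, and put $c=c_\tau$. Then $|F|\le2(p-1)c$.

Take a feasible set $K$ attaining $\kappa(\tau)$. By (4) we can insert the elements of $F\setminus K$ into it one after another, each time losing at most one element, which lies outside $F$. We obtain a feasible $K'\supseteq F$ such that $K'\setminus F$ is a subset of $K$ missing at most $|F|$ of its elements. So $K'\setminus F$ has only colors from $\tau$, and at least $c$ elements of each. Replace $K'$ by a minimal feasible superset of $F$ with this property. It remains to show that each color of $\tau$ occurs exactly $c$ times in $K'\setminus F$.

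The set $K'\setminus F$ splits into pairs such that deleting any one pair from $K'$ leaves a feasible set. Indeed, (4) gives one such pair $\{i,j\}$, and we continue with the feasible set $F\cup\{i,j\}$ in place of $F$. In particular $|K'\setminus F|$ is even. If $|\tau|=1$, minimality now gives $|K'\setminus F|=c$.

If $|\tau|=2$, let $a\le b$ be the two color counts and suppose that $b>c$.

- If $a\ge c+2$, delete any pair.
- If $a=c+1$, then $a$ is odd, so some pair contains both colors. Delete it.
- If $a=c$, then $b\ge c+2$ and some pair lies in the larger class. Delete it.

Each case contradicts minimality. □

We return to problem (1) and put

$$L=8(k+1)^2(2M+1)^{2k}(2M\sqrt k)^k.$$

**Theorem 1** *Let $X$ in (1) be a projection of an even Δ-matroid. For any $x,y\in X$ there is $z\in X$ with $Cz=Cx$ and $\|z-y\|_1\le L\|C(y-x)\|_1$.*

**Proof.** Giving zero columns to the deleted coordinates, we may assume that $X$ is an even Δ-matroid. We may also assume that $x$ is nearest to $y$ among the solutions with value $Cx$, and that $v=C(y-x)\ne0$. We have to bound the size of $S=x\triangle y$.

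Put $\mathcal F=\{F\subseteq S:\ x\triangle F\in X\}$ and color $j\in S$ by the vector $(y_j-x_j)Ce_j$. Then $C(x\triangle F)-Cx$ is the sum of the colors of the elements of $F$. There are at most $q=(2M+1)^{2k}$ types. Let $u_\tau$ be the sum of the colors in $\tau$.

As in the method of Cook et al. [4], we decompose along extreme rays. Consider the cone of nonnegative solutions $(c,t)$ of

$$\sum_\tau c_\tau u_\tau=\sum_{i:\,v_i\ne0}t_i\operatorname{sgn}(v_i)\,e_i.$$

Since $c$ determines $t$, its dimension is at most $q$. It contains the point with $c=\omega$ from Lemma 1 and $t_i=|v_i|$. By Carathéodory's theorem this point is a sum of at most $q$ terms $\lambda_s(c^s,t^s)$, where $\lambda_s>0$ and $(c^s,t^s)$ spans an extreme ray. Each such vector has at most $k+1$ nonzero coordinates. By Cramer's rule and Hadamard's inequality we can scale it so that they are even integers not exceeding $2(2M\sqrt k)^k$.

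If $t^s\ne0$, then $\lambda_s\le\|v\|_1$. If $t^s=0$, then $\lambda_s<2(k+1)$. Otherwise $\kappa(\tau)\ge\omega_\tau\ge2(k+1)c^s_\tau$ for all $\tau$, and Lemma 2 gives a nonempty $F\in\mathcal F$ with $C(x\triangle F)=Cx$, contrary to the choice of $x$.

In both cases $\lambda_s\le2(k+1)\|v\|_1$. Hence

$$|S|=\sum_s\lambda_s\sum_\tau|\tau|c^s_\tau\le q\cdot2(k+1)\|v\|_1\cdot4(k+1)(2M\sqrt k)^k=L\|v\|_1.\quad\square$$

## 4 The regularized radius

The radius is controlled by two quantities: the distance to a dominating solution and the largest trade-off at an efficient one.

**Lemma 3** *Suppose that problem (1) and numbers $N,T\ge1$ satisfy the following conditions:*

*(i) every inefficient $x$ is dominated by some $y$ with $\|y-x\|_1\le N$;*

*(ii) $\|v^+\|_1\le T\|v^-\|_1$ whenever $v=C(y-x)$, $x\in P(C)$, $y\in X$.*

*Then the matrix $\mathrm B\in\Theta$ with all off-diagonal elements equal to $\beta=1/(2kT)$ is admissible, and $\rho_{\mathrm B}(C)\ge1/(3kTN)$.*

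**Proof.** Let $v\ne0$ be as in (ii). Its smallest coordinate $v_i$ is negative, and $\mathrm B_iv\le v_i+\beta Tk|v_i|<0$. Thus $P(C)\subseteq P_{\mathrm B}(C)$.

For $x,y$ as in (i), integrality gives $\mathrm B_iC(y-x)\ge\beta$ for all $i$. So $x\notin P_{\mathrm B}(C)$, and $\mathrm B$ is admissible. Since $\|\mathrm B_i\|_1\le3/2$, the bound follows from (2). □

For any $X$ we can take $N=n$ and $T=kMn$. This gives the direct estimate mentioned in the Introduction:

$$\rho^*(C)\ge\frac1{3k^2Mn^2}. \tag{7}$$

**Theorem 2** *Let $X$ in (1) be a projection of an even Δ-matroid. Then the matrix $\mathrm B$ with $\beta_{ij}=1/(2kL)$, $i\ne j$, is admissible, and*

$$\rho_{\mathrm B}(C)\ge\frac1{3kL^2}=k^{-k}(2M)^{-O(k)}.$$

**Proof.** We verify the conditions of Lemma 3 with $N=T=L$. Given $x,y\in X$ and $v=C(y-x)$, append $v_i^+$ free 0-1 variables with column $-e_i$ for each $i\in N_k$. Theorem 1 applies to the enlarged problem.

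Let $y$ dominate $x$. Then $y$ together with all the new variables but one has value $Cx+e_i$ for some $i$. By Theorem 1, some solution $(z,s)$ with this value lies within distance $L$ of $(x,\mathbf 0)$. Since $Cz\ge Cx+e_i$, condition (i) holds.

Now let $x$ be efficient. The solution $(y,\mathbf 1)$ has value $Cx-v^-$. By Theorem 1, some $(z,s)$ with value $Cx$ lies within distance $L\|v^-\|_1$ of it. If $s\ne\mathbf 0$, then $z$ dominates $x$. So $s=\mathbf 0$, and this distance is at least $\|v^+\|_1$. This is (ii). □

For matroids, the same deduction from the theorem of [5] would give the radius $(2kM)^{-24k}/(3k)$.

## 5 The limits of regularization

Let $R(k,M)$ be the infimum of $\rho^*(C)$ over all problems (1) with $X=\{0,1\}^n$ and arbitrary $n$. To bound it from above we must handle every admissible matrix, not only those of Lemma 3.

We use two groups of variables which share the same criteria. The first creates a solution that can be improved only slightly and only far away. The second prevents an admissible matrix from giving much weight to this improvement.

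**Lemma 4** *Let a $k$-row matrix $V$ and vectors $a^1,\dots,a^m\in\mathbf Z^k$ have integer elements of absolute value at most $M$. Let $\mu$ be a positive integer vector with $V\mu=\gamma e_1$, $\gamma>0$, and let $I$ be the set of integer vectors $c$ with $-\mu\le c\le\mu$. Suppose that:*

*(a) $c\in I$ and $Vc\ge0$ imply $c\in\{0,\mu\}$;*

*(b) some $w\ge0$ satisfies $w(a^i+Vc)<0$ for all $i$ and all $c\in I$;*

*(c) the linear span of the $a^i$ is orthogonal to a positive vector and contains a vector $u$ with $\|u-e_1\|_\infty\le\eta$.*

*Then $R(k,M)\le\gamma\eta/\|\mu\|_1$.*

**Proof.** Form $C$ from $\mu_j$ copies of the $j$-th column of $V$, for each $j$, and $Q$ copies of each $a^i$. Write solutions accordingly as $x=(x',x'')$.

Suppose that $y$ dominates $(x',\mathbf 0)$. Condition (b), which includes $wa^i<0$, forces $y''=\mathbf 0$. Then (a) forces $x'=\mathbf 0$. So $(x',\mathbf 0)$ is efficient whenever $x'\ne\mathbf 0$, while $\mathbf 0$ is dominated by $(\mathbf 1,\mathbf 0)$.

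Let $\mathrm B$ be admissible. The sum of the criteria weighted by the positive vector from (c) does not depend on $x''$. Hence for a suitable $x'$ all solutions $(x',x'')$ maximize it and are efficient. By (3), $\psi_{\mathrm B}(\sum t_ia^i)\le0$ for integer $t$ with $\|t\|_\infty\le Q$. Scaling a real vector $t$ to norm $Q$ and rounding it, we get

$$\psi_{\mathrm B}\Big(\sum t_ia^i\Big)\le mM\|t\|_\infty/Q\quad\text{for all }t\in\mathbf R^m. \tag{8}$$

We now estimate the ratio in (2) for $x=\mathbf 0$ and any $y\ne\mathbf 0$. If $y'_j=0$ for some $j$, then (3), applied to the efficient solution $e_j$ and to $y+e_j$, gives $\psi_{\mathrm B}(Cy)\le0$.

Otherwise $\|y\|_1\ge\|\mu\|_1$ and $Cy=\gamma e_1+\sum t_ia^i$ with $\|t\|_\infty\le\|y\|_1$. Write $u=\sum t^0_ia^i$. Then $Cy$ is within $\gamma\eta$ of $\sum(t_i+\gamma t_i^0)a^i$, and (8) yields

$$\frac{\psi_{\mathrm B}(Cy)}{\|y\|_1}\le\frac{\gamma\eta}{\|\mu\|_1}+\frac{mM(1+\gamma\|t^0\|_\infty)}Q.$$

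The right side does not depend on $\mathrm B$, so it bounds $\rho^*(C)$. It remains to let $Q\to\infty$. □

We need two known results. Alon and Vu [1] proved that the largest absolute value $\chi(m)$ of an element of the inverse of a nonsingular 0-1 matrix of order $m$ equals $m^{(1/2+o(1))m}$.

By the Steinitz lemma [11], vectors in $[-M,M]^d$ with zero sum can be ordered so that all partial sums lie in $[-dM,dM]^d$. By the pigeonhole principle, such a family of integer vectors splits into zero-sum parts of size at most $G_d=(2dM+1)^d$ (see Eisenbrand and Weismantel [6]).

**Theorem 3** *For fixed $M$ and $k\to\infty$, $R(k,M)=k^{-(1+o(1))k}$. The same holds for the infimum of $\rho^*(C)$ over all projections of even Δ-matroids. For fixed $k$ and $M\to\infty$, $R(k,M)$ has exact order $M^{2-2k}$.*

**Proof.** *Fixed $M$.* By Theorem 2 it suffices to prove $R(k,1)\le\chi^{-2}$ for large $k$, where $l=\lceil\log_2k\rceil$, $m=k-l-4$ and $\chi=\chi(m)$.

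Append a suitable unit column to a matrix attaining $\chi$. The kernel of the resulting 0-1 matrix $A'$ is spanned by a vector having coordinates of absolute values $1$ and $\chi$. Form the $\pm1$ matrix with rows $(1,\mathbf 1)$ and $(1,\mathbf 1-2A'_i)$, $i\in N_m$. Its kernel is spanned by the same vector with one coordinate added. Delete the columns where this vector vanishes, then negate and reorder columns as needed. We obtain a $\pm1$ matrix $A$ with $m+1$ rows and at most $m+2$ columns, whose kernel is spanned by a positive vector $p$ with $p_2=\chi p_1$.

Let $\nu=(1,1,2,\dots,2^{l-1})\in\mathbf Z^{l+1}$. Binary expansion of the column sums of $A$ gives a $\{0,\pm1\}$ matrix $H$ with $\nu H=-\mathbf 1A$. Let $K$ have the columns $e_{j+1}-e_1-\dots-e_j$, $j\in N_l$, which form a basis of $\nu^\perp$. Put

$$U=\begin{pmatrix}A&0\\H&K\end{pmatrix}.$$

Since $(\mathbf 1,\nu)U=0$, the inequality $Uc\ge0$ implies $Uc=0$. Since $\nu Hp=0$, the kernel of $U$ is a line projecting onto the line through $p$. After deleting or negating some of the last $l$ columns, it is spanned by a positive integer vector $\mu$ whose coordinates have greatest common divisor 1. Here $\mu_2=\chi\mu_1$.

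Let $V$ consist of the row $(1,0,\dots,0)$, a zero row and the rows of $U$. It has $k$ rows and satisfies (a) with $\gamma=\mu_1$.

Let the $a^i$ be the rows of $A$, padded with zeros and signed so that their second coordinate is $-1$. Then (b) holds with $w=e_2$. Their span is orthogonal to $(p,1,\dots,1)$ and contains $e_1-e_2/\chi$, so (c) holds with $\eta=1/\chi$. Lemma 4 gives $R(k,1)\le\mu_1/(\chi\mu_2)=\chi^{-2}$.

*Fixed $k$, upper bound.* Let $M\ge3$. Define a $k\times k$ matrix $V$ by

$$(Vc)_j=c_j-(M-1)c_{j-1}\quad(j\ge2),\qquad\sum_{j\in N_k}(Vc)_j=c_1.$$

Its first row is $(M,M-2,\dots,M-2,-1)$. For $\mu_j=(M-1)^{j-1}$ we have $V\mu=e_1$. Let $c\in I$ and $Vc\ge0$. Either $c_1=0$, so that $Vc=0$ and $c=0$, or $c_1=1$, so that $c\ge\mu$. This proves (a).

Take $a^i=e_{i+1}-Me_i$, $i\in N_{k-1}$. Then (b) holds with $w=\mathbf 1$. Their span is the orthogonal complement of $(1,M,\dots,M^{k-1})$ and contains $e_1-M^{1-k}e_k$. Lemma 4 gives $R(k,M)\le M^{1-k}(M-1)^{1-k}$.

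*Fixed $k$, lower bound.* Let $v=C(y-x)$ and $J\subseteq N_k$. Restrict the vectors $(y_j-x_j)Ce_j$, $j\in x\triangle y$, to the coordinates in $J$. Complete them to a zero-sum family by $|v_i|$ copies of $-\operatorname{sgn}(v_i)e_i$ for each $i\in J$. The Steinitz lemma then splits $x\triangle y$ into blocks of size at most $G_{|J|}$, each of which changes every criterion $i\in J$ in the direction of $v_i$ or not at all.

If $y$ dominates $x$ and $v_i>0$, take $J=N_k\setminus\{i\}$. Some block increases criterion $i$ and so gives a solution dominating $x$. Thus (i) of Lemma 3 holds with $N=G_{k-1}$.

Now let $x$ be efficient and $v_i>0$. While $y$ is worse than $x$ in some criterion $j\ne i$, split the current set $x\triangle y$ with $J=N_k\setminus\{i,j\}$ and undo a block that decreases criterion $j$. The total loss in the criteria other than $i$ falls by at least 1, and $C_iy$ falls by at most $MG_{k-2}$. After at most $\|v^-\|_1$ steps no such loss remains, so $C_iy\le C_ix$ by efficiency. Hence (ii) holds with $T=kMG_{k-2}$. Lemma 3 gives $R(k,M)\ge1/(3k^2MG_{k-2}G_{k-1})$, which has order $M^{2-2k}$. □

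Finally we show that evenness cannot be dropped from Theorem 2.

**Theorem 4** *For every $n=4t+2$, $t\ge1$, there is a problem (1) on a Δ-matroid with $k=3$, $M=1$ and*

$$\rho^*(C)\le\frac{12}{(n-2)(n-4)}.$$

**Proof.** For each $\delta=\pm1$, let $C$ have $t+1$ columns $(1,\delta,-\delta)$ and $t$ columns $(-1,\delta,-\delta)$. Put

$$X=\{x\in\{0,1\}^n:\ C_2x\ne0\}\cup\{\mathbf 0,\mathbf 1\}.$$

No two excluded vertices of the cube are adjacent. So if one step from $x\in X$ towards $y\in X$ leaves $X$, any second step returns to it. Thus $X$ is a Δ-matroid (this construction is used by Funk, Mayhew and Noble [10]).

Only solutions with equal values of $C_2x$ are comparable, and $C\mathbf 1=2e_1$. Hence $\mathbf 1$ is efficient and $\mathbf 0$ is not.

Let $\mathrm B$ be admissible. Selecting all columns with first coordinate 1 except one, we get for each $\delta=\pm1$ a solution whose value differs from $C\mathbf 1$ by $d^\delta=(2t-1,\delta,-\delta)$. By (3), some normalized row $b^\delta=\mathrm B_i/\|\mathrm B_i\|_1$ satisfies $b^\delta d^\delta\le0$. In particular $b^\delta_1\le1/(2t-1)$.

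We apply (2) at $x=\mathbf 0$. If $C_2y=\delta h$ with $h\ge1$, then $Cy\le hd^\delta+(C_1y-2t+1)e_1$, whence

$$\psi_{\mathrm B}(Cy)\le b^\delta_1(C_1y-2t+1).$$

The right side is at most $3/(2t-1)$, because $C_1y\le2t+2$. It is positive only if $\|y\|_1\ge C_1y\ge2t$. For the remaining solution $y=\mathbf 1$ we have $\psi_{\mathrm B}(Cy)\le2/(2t-1)$ and $\|y\|_1>2t$. Therefore $\rho_{\mathrm B}(C)\le3/(2t(2t-1))$. □

Other values of $n\ge6$ are covered by adding up to three variables fixed at zero. By (7), the worst-case order for Δ-matroids with $k=3$ and $M=1$ is exactly $n^{-2}$.

## 6 Conclusion

For integer coefficients bounded by $M$, a single bound on trade-offs, $2kL$, regularizes all $k$-criteria problems on projections of even Δ-matroids. The radius it provides does not deteriorate as the number of variables grows. For fixed $M$, the worst-case rate $k^{-(1+o(1))k}$ is the same as for problems without constraints. Since the proof of Theorem 2 works for any valid factor $L$, the term $k^{k/2}$ in Theorem 1 is also optimal up to $k^{o(k)}$. Theorem 4 shows that the one-sided exchange property is not enough for a radius independent of $n$.

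We have not determined the dependence on $M$ for general matroids. For fixed $k$, Theorems 2 and 3 place their worst-case regularized radius between the orders $M^{-6k}$ and $M^{2-2k}$.

## References

[1] Alon N., Vu V.H., Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, J. Combin. Theory Ser. A 79 (1997) 133–160.

[2] Bouchet A., Greedy algorithm and symmetric matroids, Math. Programming 38 (1987) 147–159.

[3] Bouchet A., Cunningham W.H., Delta-matroids, jump systems, and bisubmodular polyhedra, SIAM J. Discrete Math. 8 (1995) 17–32.

[4] Cook W., Gerards A.M.H., Schrijver A., Tardos É., Sensitivity theorems in integer linear programming, Math. Programming 34 (1986) 251–264.

[5] Eisenbrand F., Rohwedder L., Węgrzycki K., Sensitivity, proximity and FPT algorithms for exact matroid problems, Proc. FOCS 2024; arXiv:2404.03747.

[6] Eisenbrand F., Weismantel R., Proximity results and faster algorithms for integer programming using the Steinitz lemma, ACM Trans. Algorithms 16 (2020), Article 5.

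[7] Emelichev V.A., Girlich E., Nikulin Yu.V., Podkopaev D.P., Stability and regularization of vector problems of integer linear programming, Optimization 51 (2002) 645–676.

[8] Emelichev V.A., Yanushkevich O.A., Regularization of a multicriterial integer linear programming problem, Izv. Vyssh. Uchebn. Zaved. Mat. (1999), No 12, 38–42 (in Russian).

[9] Fujishige S., Submodular Functions and Optimization, 2nd ed. (Elsevier, Amsterdam, 2005).

[10] Funk D., Mayhew D., Noble S.D., How many delta-matroids are there?, European J. Combin. 69 (2018) 149–158.

[11] Grinberg V.S., Sevast'yanov S.V., Value of the Steinitz constant, Funct. Anal. Appl. 14 (1980) 125–126.

[12] Lassota A., Ligthart K., Parameterized algorithms for matching integer programs with additional rows and columns (2025), arXiv:2503.05548.

[13] Liu S., Oki T., Xu C., Proximity theorem and FPT algorithm for minimum group-labeled matroid bases (2026), arXiv:2610.32798.

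[14] Podkopaev D., Bounds on trade-offs and stability in vector combinatorial problems, Research Report RB/75/2009, Systems Research Institute, Polish Academy of Sciences, Warsaw, 2009.

[15] Wenzel W., Δ-matroids with the strong exchange conditions, Appl. Math. Lett. 6 (1993) 67–70.
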